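# The Sensitivity of Microaggregation by Reference Points: a Square-Root Lower Bound and a Two-Thirds Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Soria-Comas, Domingo-Ferrer, Sánchez and Martínez reduce the noise needed for differential privacy by first grouping n records into m = n/k clusters. Each cluster consists of the k remaining records nearest to a reference point fixed in advance. They bound the total sensitivity of the centroids by O(m/k), so grouping pays off once k ≥ √n. We study how far a better choice of reference points can go, for numerical data in a cube of fixed dimension d ≥ 2 with Euclidean distance. Their own choice, the corners of the cube, attains their bound. Every choice has sensitivity Ω(m^{1/2}/k). Random points on a flat patch outside the cube give, with high probability and for all data sets at once, sensitivity O(m^{2/3} log m/k) and vanishing information loss per record. For this rule, 2/3 is the smallest exponent valid in all dimensions. For d ≥ 3 the rule is polynomially less sensitive than sorting by any single order, space-filling curves included. For d = 2 it is optimal among reference-point rules, up to logarithmic factors, in both sensitivity and squared error. The break-even cluster size thus drops from n^{1/2} to about n^{2/5}, and cannot drop below order n^{1/3}.

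**Keywords** Differential privacy, k-Anonymity, Microaggregation, Sensitivity, Convex geometry

## 1 Introduction

Microaggregation protects a data set by forming clusters of at least k records and replacing each record by its cluster centroid [5]. An average reacts little to one of its terms, so centroids should need little noise to become differentially private. The difficulty is that changing one record may also change the clusters.

Soria-Comas et al. [14] address this with *insensitive* microaggregation, in which a change of one record alters each cluster by at most one record. They show that building the clusters one after another is insensitive exactly when the selection follows a fixed sequence of total orders. They obtain these orders from distances to reference points, which they place at the corners of the domain.

Insensitivity limits the movement of each centroid to O(1/k), but all m centroids may move. The noise in [14] is therefore calibrated to O(m/k), and the design of better orders is left as future work. This leaves two questions. Is the factor m real? If so, how much of it can other reference points remove?

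### 1.1 Contribution and plan of this paper

Write Δ for the L₁-sensitivity of the list of centroids, and SSE for the sum of squared distances from records to their centroids. For data in [0,1]^d, with d ≥ 2 fixed and k ≥ 2, we prove the following bounds. Those for the random rule hold with high probability over the reference points.

| Orders used | kΔ | Worst-case SSE/n |
|---|---|---|
| Corner reference points [14] | Θ(m) | Θ(1) |
| Any single total order | Ω(m^{1−1/d}) | |
| Any reference points | Ω(m^{1/2}) | Ω(m^{−1/2}) |
| Random rule, any d | O(m^{2/3} log m) | O((log m/m)^{2/(d+2)}) |
| Random rule, d = 3 | O(m^{9/14} log m) | O((log m/m)^{2/5}) |
| Random rule, d = 2 | O(m^{1/2} log^{3/2} m) | O((log m/m)^{1/2}) |
| Random rule, d ≥ 3 | Ω((m/log m)^{(2d−2)/(3d−2)}) | |

The main result is the bound m^{2/3} log m. The exponent of a single order tends to 1 as d grows, whereas that of the random rule tends to exactly 2/3. For d ≥ 3 we do not determine the best exponent over all reference-point rules. It lies between 1/2 and 2/3.

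Section 2 gives background. Section 3 turns sensitivity into a geometric length and derives the general lower bounds. Section 4 proves the upper bounds for the random rule. Section 5 constructs the example showing that 2/3 is sharp for that rule. Section 6 concludes.

## 2 Related work and background

### 2.1 Related work

The closest work is [14], and we know of no earlier improvement of its O(m/k) bound for multivariate reference-point rules. Sánchez et al. [13] avoid the factor m by aggregating each attribute separately, which gives up a common partition of the records. Iftikhar et al. [8] replace insensitivity with a different requirement, stability. Mechanisms based on noisy counts attain nearly optimal accuracy in Wasserstein distance [4]. We do not compete with those mechanisms, since our subject is the microaggregation step.

Within the framework of [14], the strongest benchmark that follows from classical results is sorting along a space-filling curve. The tour-length estimate for such curves (see [12] for the plane) gives kΔ = O(m^{1−1/d}). Their Hölder continuity gives SSE/n = O(m^{−2/d}). We improve on the first bound for every d ≥ 3, at the price of a weaker second bound.

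Several tools are borrowed. Following a single surplus item through two greedy executions is familiar from online matching [7,1]. Berger et al. [3] study the related problem of counting reassignments in memoryless allocation. The proof of Proposition 4 uses Macbeath regions [11], in the spirit of economic cap coverings [2]. The proof of Proposition 5 uses the fingerprint idea of Kleitman and Winston [10].

### 2.2 Background on insensitive microaggregation

A data set X is a multiset of n = mk points of [0,1]^d, where d, k ≥ 2. Two data sets are *neighbors* if one results from replacing one record of the other. The procedure of [14] is as follows.

**Algorithm 1** Microaggregation by fixed total orders ≤₁, …, ≤_{m−1}

```
for i = 1 to m−1 do
    C_i ← the k smallest remaining records under ≤_i
    remove C_i
end for
C_m ← the remaining k records
return the means c_1(X), ..., c_m(X) of C_1, ..., C_m
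```

In a *reference-point rule*, ≤_i sorts by Euclidean distance to a point R_i ∈ ℝ^d, with ties broken by a fixed order. The R_i may depend on m but not on the data.

Throughout, ‖·‖ is the L₁ norm and |A| is the volume of a set A. The constants c and C, and those hidden in O, Ω, ≲ and ≳, depend only on d. We take m large in terms of d. "With high probability" means with probability 1 − O(1/m).

### 2.3 Background on differential privacy

**Definition 1** (Sensitivity) The sensitivity of Algorithm 1 is

$$\Delta=\sup_{X,X'\text{ neighbors}}\ \sum_{i=1}^m\|c_i(X)-c_i(X')\|.$$

Adding independent Laplace noise of scale Δ/ε to every centroid coordinate is ε-differentially private [6]. Each noisy centroid may then be copied k times. The copies should not be linked to the original rows, because a modified row can move to a distant cluster.

Perturbing the raw records needs scale d/ε. As in [14], we regard microaggregation as breaking even when Δ ≤ d.

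## 3 Sensitivity as the length of a chain

A new record displaces another from some cluster, that record displaces a third from a later cluster, and so on. The following definition describes every such sequence.

**Definition 2** (Chain) A chain consists of points z₀, …, z_N ∈ [0,1]^d and indices i₁ < … < i_N < m such that

$$z_{j-1}\le_{i_j}z_j\le_{i_j}z_l\qquad(1\le j\le l\le N).$$

Its j-th *step* has length ‖z_j − z_{j−1}‖. Let Λ be the supremum of the total length of a chain.

**Proposition 1** *For any fixed orders, Λ ≤ kΔ ≤ 2Λ + d. Moreover, for every chain and every 0 ≤ r < k, there is a data set in which each C_{i_j} consists of r copies of z_{j−1} and k − r copies of z_j.*

*Proof.* We begin with the second claim. Define the C_{i_j} as stated, and let C_m be k copies of z_N. For any other i, let j be the number of chain indices below i, and let C_i be k copies of the ≤_i-minimum of {z_j, …, z_N}. Every record of each C_i precedes or equals, under ≤_i, every record of the later clusters. Algorithm 1 therefore returns these clusters.

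The data sets for r = 1 and r = 0 differ by replacing z₀ with z_N. Their centroids of index i_j differ by (z_j − z_{j−1})/k. Hence Λ ≤ kΔ.

For the upper bound, run the loop on the n − 1 records shared by two neighbors, and compare with the run that has one more record. Before each iteration, the second run has the same remaining records as the first, plus one surplus record z. Let w be the k-th smallest remaining record of the first run. If z does not strictly precede w, the two clusters agree. Otherwise z replaces w in the cluster, and w becomes the surplus.

All later surplus records come from what the first run leaves behind. The successive surplus records therefore form a chain, and the first m − 1 centroids move by at most Λ/k in total. Apply this to both neighbors. Their last clusters share k − 1 records and contribute at most d/k. □

If the same order is used throughout, every sorted list of m points is a chain. Taking m grid points at mutual distance at least cm^{−1/d} gives the following.

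**Proposition 2** *If all the orders coincide, then kΔ ≳ m^{1−1/d}.*

Reference points need not induce a common order on a grid. However, many of them always agree on a suitable zigzag.

**Proposition 3** *Consider any reference-point rule. Let N be the larger of ⌊√((m−1)/8)⌋ and the greatest number of times that one reference point is used. Then kΔ ≥ N/2, and some data set has SSE/n ≥ N/(18m).*

*Proof.* We use records whose coordinates beyond the second are zero, so we may project the R_i to the plane. Let o = (1/2, 1/2), and divide the directions from o into 8N equal sectors. For either choice of N, some sector contains R_i for N indices i. In a suitable orthonormal frame (e, f), these points are

$$R_i=o+r_i(e\sin\phi_i+f\cos\phi_i),\qquad r_i\ge0,\quad|\phi_i|\le\frac{\pi}{8N}.$$

For 0 ≤ j ≤ N, put z_j = o + (−1)^j e/4 − jf/(4N). These points lie in the unit square. Up to a term independent of j, the squared distance from z_j to R_i is

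$$\Big(\frac{j}{4N}\Big)^2+\frac{r_i}{2}\Big(\frac{j\cos\phi_i}{N}-(-1)^j\sin\phi_i\Big).$$

Since tan|φ_i| ≤ 1/(2N), this is strictly increasing in j. So the z_j form a chain of N steps, each of Euclidean length at least 1/2. Now apply Proposition 1. With r = ⌊k/2⌋, each of the N clusters contributes at least (2k/9)(1/4) = k/18 to the SSE. □

Any sequence of corners uses some corner at least (m−1)/2^d times. The sensitivity bound of [14] is thus of the right order for the corner rule, and the worst-case information loss of that rule does not tend to zero.

## 4 Microaggregation by random reference points

Let s = d − 1 and Y = [0,1]^s.

**Definition 3** (Random rule) Draw y₁, …, y_{m−1} independently and uniformly from Y, and set R_i = (y_i, −1).

All bounds below hold for all data sets simultaneously, so the data may depend on the draw.

To a record x = (a, x_d), with a ∈ [0,1]^s, associate the affine *record function*

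$$\ell_x(y)=a\cdot y-\tfrac12\big(\|a\|_2^2+(x_d+1)^2\big)=\tfrac12\big(\|y\|_2^2-\|x-(y,-1)\|_2^2\big).$$

Cluster i takes the remaining records with the largest values ℓ_x(y_i). The gradient of ℓ_x is a, and |ℓ_x| ≤ d + 1 on Y.

For two records x, x′ and any y ∈ Y, the second expression for ℓ_x gives |x_d − x′_d| ≤ ‖a − a′‖ + |ℓ_x(y) − ℓ_{x′}(y)|. Hence

$$\|x-x'\|\le2\|a-a'\|+|\ell_x(y)-\ell_{x'}(y)|.\tag{1}$$

For a chain, write ℓ_j = ℓ_{z_j} and u_j = y_{i_j}. Then

$$\ell_{j-1}(u_j)\ge\ell_j(u_j)\ge\ell_l(u_j)\qquad(l\ge j).\tag{2}$$

In particular, ℓ_j dominates all later functions at both u_j and u_{j+1}.

We also use the fact that a convex f: ℝ → ℝ with slopes in [0,1] satisfies

$$\int_{\mathbb R}\big(f(t+\rho)+f(t-\rho)-2f(t)\big)\,dt\le\rho^2.\tag{3}$$

Indeed, the integrand is the convolution of the measure f″, of mass at most 1, with (ρ − |t|)₊.

### 4.1 Pairs of reference points that permit a long step

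Let h be the maximum of finitely many affine functions with gradients in [0,1]^s, and suppose |h| ≤ d + 2 on Y. The *section*, *depth* and *volume* of a record function ℓ over h are

$$S(\ell)=\{y\in Y:\ell(y)\ge h(y)\},\qquad\delta(\ell)=\max_Y(\ell-h),\qquad V(\ell)=\int_Y(\ell-h)_+.$$

Fix ξ = m^{−2}, λ > 0 and 0 < D ≤ 1.

**Definition 4** (Critical pair) A pair (u, u′) ∈ Y² is critical for h if there are record functions ℓ, ℓ′ such that:

1. V(ℓ) ≤ λ and δ(ℓ) ≥ max{ξ, δ(ℓ′)};
2. u ∈ S(ℓ) ∩ S(ℓ′) and u′ ∈ S(ℓ);
3. δ(ℓ) ≥ D, or the gradients of ℓ and ℓ′ differ by at least D in some coordinate.

Critical pairs are rare for one of two reasons. If ℓ′ is close to h in the middle of S(ℓ), then h bends sharply there, which can happen only on a small set. If ℓ′ is far below h there, then u lies in a thin rim of the section. The proof balances these two effects.

**Proposition 4** *The critical pairs lie in a subset of Y² of measure O(λD^{−2} log² m).*

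*Proof.* **Step 1: sets that depend only on h.** Let β = 2s + 1. Let δ ≤ H be powers of two in [ξ, C]. For x ∈ Y, let T_x be the first affine piece of h that attains h(x). Define the convex sets

$$B(x,\delta)=\{p:x\pm p\in Y,\ h(x+p)+h(x-p)-2h(x)\le2\delta\},$$

$$\Sigma(x,\delta)=\{y\in Y\cap(x+\beta B(x,\delta)):h(y)-T_x(y)\le(\beta+1)\delta\}.$$

Put τ = (β+5)δ/H. If τ ≤ 1, let the rim Σ′(x,δ,H) consist of those y ∈ Σ for which x + (1+τ)(y−x) ∉ Σ. If τ > 1, let Σ′ = Σ. Since Σ is convex and contains x,

$$|\Sigma'|\le s\tau|\Sigma|.\tag{4}$$

If H ≥ D, let K(H) = Y. Otherwise let K(H) be the set of x ∈ Y that admit two affine functions with the following properties: both are at most h on Y, both are at least h(x) − 2H at x, and their gradients differ by at least D in some coordinate r. We claim that

$$|K(H)|\lesssim H/D^2.\tag{5}$$

This is trivial for H ≥ D. Otherwise put ρ = 8H/D. If x ± ρe_r ∈ Y, then

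$$h(x+\rho e_r)+h(x-\rho e_r)-2h(x)\ge\rho D-4H=\rho D/2.$$

By (3), such points x have measure at most 2ρ/D. The points with x + ρe_r or x − ρe_r outside Y have measure at most 2ρ. Summing over r proves (5).

**Step 2: these sets capture the section.** Take a critical pair with witnesses ℓ, ℓ′, and write S = S(ℓ). Let δ be the power of two with δ/2 < δ(ℓ) ≤ δ. The region between h and ℓ contains a cone of volume δ(ℓ)|S|/d, so |S| ≲ λ/δ.

The convex set S has nonempty interior. By John's theorem [9], there are a point o and a centered ellipsoid J with o + J ⊂ S ⊂ o + sJ. Fix any x ∈ o + J/2. Then

$$x+J/2\subset S\subset x+\beta J/2.$$

On Y, the convex function F = h − ℓ + δ is nonnegative and has minimum below δ/2, and S = {F ≤ δ}. The functions F and h have the same second differences. It follows that J/2 ⊂ B(x,δ) and that x + B(x,δ) ⊂ {F ≤ 4δ}. Shrinking {F ≤ 4δ} by a factor 7 toward a minimizer of F maps it into S. Hence |B(x,δ)| ≤ 7^s|S|.

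The affine function ℓ − T_x is nonnegative on S, and in particular on x + J/2. It is at most δ at x. It is therefore at most (β+1)δ on S. Since h ≤ ℓ on S, we conclude that

$$S\subset\Sigma(x,\delta),\qquad|\Sigma(x,\delta)|\lesssim|S|\lesssim\lambda/\delta.\tag{6}$$

**Step 3: u lies in the rim.** The function ℓ′ − δ is at most h on Y. Let b = h(x) − ℓ′(x) + δ ≥ 0, and let H be the power of two with H ≤ b + δ < 2H. Then H ≥ δ. Also x ∈ K(H): this is automatic if δ(ℓ) ≥ D, and otherwise ℓ − δ and ℓ′ − δ are witnesses.

If τ > 1, then u ∈ Σ′ by (6). Suppose τ ≤ 1. The affine function χ = ℓ′ − δ − T_x is at most h − T_x on Y, and it satisfies χ(u) ≥ −δ and χ(x) = −b. At y = x + (1+τ)(u−x),

$$\chi(y)\ge-2\delta+\tau b\ge\tau H-3\delta=(\beta+2)\delta.$$

So y ∉ Σ(x,δ), and again u ∈ Σ′(x,δ,H).

**Step 4: integration.** Define

$$G(u,u')=\sum_{\delta\le H}\int\frac{\mathbf 1[u\in\Sigma'(x,\delta,H)]\ \mathbf 1[u'\in\Sigma(x,\delta)]}{|\Sigma(x,\delta)|}\,dx,$$

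where x ranges over the points of K(H) with 0 < |Σ(x,δ)| ≤ Cλ/δ. Since |J/2| ≳ |S|, Steps 2 and 3 show that G ≥ c at every critical pair. By (4) and (5),

$$\iint G\ \lesssim\ \sum_{\delta\le H}\frac{H}{D^2}\cdot\frac{\delta}{H}\cdot\frac{\lambda}{\delta}\ \lesssim\ \frac{\lambda\log^2m}{D^2}.$$

Markov's inequality finishes the proof. □

### 4.2 Sensitivity in any dimension

A chain may be chosen after the y_i are known, so Proposition 4 cannot be applied directly to the upper envelope of its functions. We replace that envelope by one with a short description.

**Proposition 5** *With probability at least 1 − 2^{−m^{2/3}}, the random rule has the following property. For every D ∈ [1/m, 1], every chain has O((m/D)^{2/3} log m) steps of length at least D. Consequently,*

$$\Delta\lesssim\frac{m^{2/3}\log m}{k}.$$

*Proof.* Call step j *long* if ℓ_{j−1}(u_j) − ℓ_j(u_j) ≥ D, or if the gradients of ℓ_{j−1} and ℓ_j differ by at least D in some coordinate. By (1), every step of length at least 2dD is long. It thus suffices to count long steps when D ≤ 1 is a power of two.

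Put Q = (m/D)^{2/3} log m. There is nothing to prove unless Q < m, which leaves O(log m) values of D. Set

$$\lambda=\frac{\log m}{Q},\qquad g=\lceil m/Q\rceil.$$

**The fingerprint.** For a record function ℓ, obtain ℓ̂ by rounding each coefficient of ℓ − ξ down to a multiple of ξ/d. Then ℓ − 2ξ ≤ ℓ̂ ≤ ℓ − ξ on Y, and there are m^{O(1)} possible functions ℓ̂.

Start with the constant function h = −d − 2, and scan the chain in the order j = N, …, 1. If ∫_Y(ℓ_j − h)₊ > λ, *select* j and replace h by max{h, ℓ̂_j}. Each selection raises ∫_Y h by at least λ − 2ξ ≥ λ/2. So O(1/λ) indices are selected.

The *fingerprint* is the list of pairs (i_j, ℓ̂_j) for the selected j. There are at most m^{O(1/λ)} = 2^{O(Q)} fingerprints. A fingerprint determines, for every i, the function

$$h^{(i)}=\max\big(\{-d-2\}\cup\{\hat\ell_j:j\text{ selected},\ i_j>i\}\big).$$

**Long steps give critical pairs.** Consider a long step j with 2 ≤ j < N such that neither j − 1 nor j is selected, and such that i_j − i_{j−1} and i_{j+1} − i_j are at most g. These conditions exclude O(1/λ + m/g) = O(Q) steps.

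Both ℓ_{j−1} and ℓ_j were tested against h = h^{(i_j)}, so both have volume at most λ over it. By (2), ℓ_{j−1} ≥ h + ξ at u_{j−1} and u_j. Likewise, ℓ_j ≥ h + ξ at u_j and u_{j+1}. Take the deeper of the two functions as ℓ in Definition 4. Then (u_j, u_{j−1}) or (u_j, u_{j+1}) is critical for h^{(i_j)}. Steps j in the same residue class modulo 3 give disjoint pairs of indices.

**Counting.** Fix a fingerprint before drawing the y_i. Call (i, i′) *bad* if 0 < |i − i′| ≤ g and (y_i, y_{i′}) is critical for h^{(i)}. By Proposition 4, the probabilities of being bad sum to

$$E\lesssim mg\,\lambda D^{-2}\log^2m\lesssim\frac{m^2\log^3m}{Q^2D^2}=Q.$$

Disjoint pairs are independent. The probability that r disjoint bad pairs exist is therefore at most E^r/r!, which is at most 2^{−r} for r ≥ 6E. Take r = ⌈CQ⌉ with C large. A union bound over fingerprints and values of D shows that, with the stated probability, every chain has O(Q) long steps.

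Steps shorter than 1/m contribute at most 1 to the length of a chain. Summing over powers of two D ≤ 1 gives

$$\Lambda\lesssim1+\sum_DD\,(m/D)^{2/3}\log m\lesssim m^{2/3}\log m.$$

Proposition 1 completes the proof. □

Any sequence with this property gives pure ε-differential privacy with Laplace scale O(m^{2/3} log m/(kε)). We do not give an efficient test for the property. An untested random draw, even if published, gives (ε, 2^{−m^{2/3}})-differential privacy.

### 4.3 Information loss

The reduction in sensitivity is useful only if the clusters remain homogeneous. We show that few of them are wide.

**Proposition 6** *With high probability, the random rule has the following property. For every data set and every D ∈ [1/m, 1], the number of clusters of diameter at least D is*

$$O\big(D^{-1}(m/D)^{d/(d+2)}(\log m)^{2/(d+2)}\big).\tag{7}$$

*Consequently, SSE/n ≲ (log m/m)^{2/(d+2)} for every data set.*

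*Proof.* With high probability, every interval of L indices and every convex A ⊂ Y satisfy

$$\#\{i\text{ in the interval}:y_i\in A\}\lesssim L|A|+\log m.\tag{8}$$

To see this, suppose A contains more than s sample points, and take a simplex of maximum volume spanned by them. All these points have barycentric coordinates at most 1. They therefore lie in a simplex of volume at most s^s|A| that is determined by s + 1 sample points. Chernoff's inequality and a union bound over these tuples and over the intervals give (8).

Let h_i be the maximum of the record functions in C_i ∪ … ∪ C_m. For i < m and x ∈ C_i, we have ℓ_x ≤ h_i and ℓ_x(y_i) ≥ h_{i+1}(y_i). By (1), after changing D by a constant factor, it suffices to count two kinds of cluster.

The first kind has h_i(y_i) − h_{i+1}(y_i) ≥ D. Both functions are Lipschitz, so ∫_Y(h_i − h_{i+1}) ≳ D^d. There are O(min{m, D^{−d}}) such clusters, which is within (7).

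In the second kind, one of the first s attributes, say the first, has range at least D. Then some α ∈ (D/4)ℤ ∩ [0,1] is at least D/4 above one value of that attribute and at least D/4 below another. Fix α, write y = (t, w) with w ∈ ℝ^{d−2}, and define the convex functions

$$\mu_i(w)=\min_{t\in[0,1]}\big(h_i(t,w)-\alpha t\big).$$

For such a cluster, with y_i = (t_i, w_i), the two records give

$$h_i(t,w_i)-\alpha t\ge\mu_{i+1}(w_i)+\tfrac D4|t-t_i|\quad\text{for all }t.\tag{9}$$

Let q = ⌈(m/(D log m))^{1/(d+2)}⌉, and note that q² ≲ m. Split the indices into at most q² intervals of length O(m/q²). Triangulate [0,1]^{d−2} by subdividing a grid of mesh 1/q into O(q^{d−2}) simplices. For d = 2 this space is a single point.

Consider one interval [A, B) of indices. Let μ̄_A be the piecewise linear interpolant of μ_A. At each vertex choose a minimizing t in the definition of μ_A, and interpolate these values to obtain t̄(w). By convexity, h_A(t̄(w), w) − αt̄(w) ≤ μ̄_A(w). By (9), each y_i being counted in this interval lies in the set

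$$\big\{(t,w)\in Y:\ \tfrac D4|t-\bar t(w)|\le\bar\mu_A(w)-\mu_B(w)\big\}.\tag{10}$$

This set is convex over each simplex, because the right side is concave there.

For ρ = d/q, we have

$$\bar\mu_A(w)-\mu_A(w)\le\sum_r\big(\mu_A(w+\rho e_r)+\mu_A(w-\rho e_r)-2\mu_A(w)\big).$$

Indeed, subtract a supporting affine function at w, and observe that the vertices of the simplex containing w lie in the convex hull of the points w ± ρe_r. By (3), ∫(μ̄_A − μ_A) ≲ q^{−2}.

The set (10) thus has volume O(D^{−1}(q^{−2} + ∫(μ_A − μ_B))). The integrals telescope, so these volumes sum to O(1/D) over all intervals. Applying (8) to the O(q^d) convex pieces bounds the number of clusters for this α by

$$O\Big(\frac{m}{q^2D}+q^d\log m\Big).$$

There are O(1/D) values of α, which proves (7). Finally, multiply (7) by D²/m and sum over powers of two. The resulting exponent of D is 2/(d+2) > 0, and the SSE bound follows. □

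### 4.4 Two and three attributes

In low dimension the exponent 2/3 can be reduced. In the plane we reach the lower bound of Proposition 3, up to logarithms.

**Proposition 7** *With high probability, the random rule has kΔ ≲ m^{9/14} log m if d = 3, and kΔ ≲ m^{1/2} log^{3/2} m if d = 2.*

*Proof.* Let d = 3. By Proposition 1, the steps of a chain occur inside distinct clusters of one data set. So (7) also bounds the number of steps of length at least D. Together with Proposition 5, this shows that the steps with length in [D, 2D) contribute

$$O\big(\min\{m^{2/3}D^{1/3},\ (m/D)^{3/5}\}\log m\big).$$

The two terms meet at D = m^{−1/14}. Summing over powers of two gives the claim.

Let d = 2. Write a_j for the slope of ℓ_j, and γ_j = ℓ_{j−1}(u_j) − ℓ_j(u_j). Passing from max_{l≥j−1} ℓ_l to max_{l≥j} ℓ_l lowers the integral over Y by at least cγ_j². Hence Σγ_j² ≲ 1, and Σγ_j ≲ √m. By (1), it remains to bound A = Σ|a_j − a_{j−1}|.

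Suppose A ≥ C₀√m log^{3/2} m. The other constants below do not depend on C₀. For some power of two D ∈ [m^{−1/2}/2, 1], the number P of steps with |a_j − a_{j−1}| ∈ [D, 2D) satisfies

$$PD\gtrsim A/\log m\ge C_0\sqrt{m\log m}.\tag{11}$$

Label each of these steps by some α ∈ (D/4)ℤ that lies between its two slopes, at distance at least D/4 from both. There are at most 5/D ≤ P/log m labels. The sequence of labels has total variation at most A ≲ PD log m. So there are at most (C log m)^P possible label sequences.

Suppose steps j < j′ have the same label α, and put b_j = ℓ_j(u_j) − αu_j. Of the functions ℓ_{j′−1} and ℓ_{j′}, choose the one whose slope minus α has the sign of u_j − u_{j′}. Evaluating it at u_j and using (2) gives

$$b_j\ge b_{j'}+\tfrac D4|u_j-u_{j'}|.$$

The b_j are bounded. Hence the distances between successive points u_j with the same label sum to O(1/D) for each label, and to O(D^{−2}) overall.

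Fix the P indices and their labels. There are P′ ≥ P − P/log m such differences, and their joint density is at most 1. They satisfy this bound with probability at most

$$\frac{(CD^{-2})^{P'}}{P'!}\le\Big(\frac{C'}{PD^2}\Big)^{P},$$

where we used PD² ≤ m and m^{P−P′} ≤ C^P. There are at most (em/P)^P choices of indices. The probability for given D and P is therefore at most

$$\Big(\frac{Cm\log m}{P^2D^2}\Big)^P.$$

By (11), this is at most 2^{−P} when C₀ is large. Sum over D and over P ≥ √m. □

## 5 Sharpness of the exponent 2/3 for the random rule

The planar result might suggest that the random rule has exponent 1/2 in every dimension. It does not. The chain below shuttles between two distant records, the *hubs*, through many intermediate records, the *satellites*. Long steps are frequent because any unused satellite will serve. The steps that require a specified satellite are short, and this gives them a much larger tolerance.

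**Proposition 8** *For d ≥ 3, with high probability, the random rule has*

$$k\Delta\gtrsim(m/\log m)^{(2d-2)/(3d-2)}.$$

*Proof.* It suffices to construct affine functions f₀, …, f_N with bounded coefficients that satisfy (2) at sample points of increasing index. Subtracting j/N from f_j makes the inequalities between distinct indices strict. Next multiply all the functions by a small constant and add the record function of the center of the cube. Every affine function sufficiently close to that one is a record function. We obtain a chain whose step lengths are at least c‖∇f_j − ∇f_{j−1}‖.

**The functions.** Rescale the first coordinate of Y, so that y = (t, w) ∈ [−1, d] × [0,1]^{d−2}. Let 1/σ be a large integer, and put θ = σ^d and κ = 4σ^{d−2}. Thus κσ² = 4θ. The hubs are G₀ = 0 and G₁ = −t.

Divide [0,1]^{d−2} into B = σ^{−(d−2)} cubes of side σ. For each cube center v, define the satellite

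$$\varphi_v(t,w)=\kappa\big(1+\|w\|_2^2-\|w-v\|_2^2-t\big).$$

This function is affine. For a hub G, define the *plates*

$$E^\pm(G,v)=\{(t,w):\ \|w-v\|_\infty\le\sigma/4,\ \ 0\le\pm(G-\varphi_v)\le\theta\}.$$

For small σ, the plates of G₀ lie in 0 < t < d. Their thickness in t is θ/κ = σ²/4, so each has probability at least cθ. The plates of G₁ lie in −1 < t < 0, and each has probability at least cθ/B.

On a plate E^±(G,v), the hub G dominates the other hub, by the sign of t. For v′ ≠ v, we also have ‖w−v′‖₂² − ‖w−v‖₂² ≥ σ²/2 there, so φ_{v′} ≤ φ_v − 2θ. Hence, on that plate,

$$G\ge\max\{G_0,\ G_1,\ \varphi_v-\theta\}\quad\text{and}\quad G\ge\varphi_{v'}+\theta\quad(v'\ne v).\tag{12}$$

**The chain.** There are 1/θ rounds. In round r, all functions are lowered by 2rθ. We omit this common offset from the notation. A round has ⌊B/4⌋ cycles of the form

$$G_1\ \to\ \varphi_v+b\ \to\ G_0\ \to\ \varphi_{v'}+b'\ \to\ G_1,$$

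and uses no satellite twice. The four steps take place at sample points in

$$E^+(G_1,v),\quad E^-(G_0,v),\quad E^+(G_0,v'),\quad E^-(G_1,v'),$$

respectively. Choose b, b′ ∈ [0, θ] so that each satellite equals the preceding hub at the point where it is entered. At the point where it is left, a satellite is at least the following hub.

At each of these steps, then, f_{j−1} ≥ f_j = G, where G is the hub of the plate. By (12), G dominates all later functions of the same round. It also dominates those of later rounds, which are lowered by at least 2θ more. So (2) holds.

The round ends with a step from G₁ to G₁ − 2θ at a sample point with t ≤ −1/2. There G₁ ≥ 1/2 dominates G₀ and every φ_v + θ, so (2) holds again.

**Finding the sample points.** Give each step its own window of ⌈Cθ^{−1} log m⌉ consecutive indices. With high probability, every window contains a point with t ≤ −1/2 and a point in every plate of G₀.

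In the first and fourth windows of a cycle, take the first point that lies in the appropriate plate of G₁ for some satellite not yet used in the round. These choices determine v and v′. At least half the satellites are unused, and the unused set depends only on earlier windows. Each point therefore succeeds with conditional probability at least cθ. For C large, all these searches succeed with high probability.

The construction uses O(Bθ^{−2} log m) = O(σ^{−(3d−2)} log m) indices. We may thus take 1/σ = ⌊c(m/log m)^{1/(3d−2)}⌋. Each cycle contains a step in which the t-slope changes by 1 − κ ≥ 1/2. Hence Λ ≳ B/θ = σ^{−(2d−2)}, and Proposition 1 applies. □

As d grows, (2d−2)/(3d−2) tends to 2/3. No smaller exponent can therefore replace 2/3 in Proposition 5 for all d.

## 6 Conclusions

The choice of reference points changes the sensitivity of the algorithm of [14] by a polynomial factor. For numerical data of fixed dimension d ≥ 2, substituting m = n/k into our bounds gives the break-even cluster sizes.

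- With corners, k must be of order at least n^{1/2}.
- With the random rule, k ≥ Cn^{2/5} log^{3/5} n suffices in every dimension, and k ≥ Cn^{1/3} log n suffices in the plane.
- No reference-point rule breaks even with k < cn^{1/3}.

These are worst-case asymptotic results. Our constants grow rapidly with d, and we have not evaluated the rule on real data.

Three questions remain open:

- What is the best sensitivity exponent over all reference-point rules for d ≥ 3?
- Is (2d−2)/(3d−2) the exact exponent of the random rule? We have shown that it is for d = 2 and in the limit of large d.
- Can a sequence satisfying Proposition 5 be constructed or certified efficiently?
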